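\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cPoP}{\mathit{cPoP}}

\begin{document}
\title{Two-Layer Robust Private Information Retrieval on Linear Codes: The Worst-Case Price of Universality Is Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-layer robust PIR scheme retrieves a file in one round if all nodes respond. Otherwise it sends further queries, which depend on the set of unresponsive nodes but not on the content of the responses. On MDS coded data such a scheme can be universal: asymptotically, it downloads no more than if the unresponsive nodes were known in advance. We determine the worst-case loss for general linear codes. Restarting from scratch loses a factor of at most $2$. For every $\varepsilon>0$, we construct a linear code over a sufficiently large field on which, given enough files, every two-layer scheme, linear or not, loses a factor of $2-\varepsilon$ for some single unresponsive node. No collusion is needed. The proof uses an entropy inequality that we derive from the finite field Kakeya theorem. The same loss occurs on replicated data under a suitable collusion pattern.
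\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{chor} lets a user fetch a file from a distributed storage system (DSS) without the nodes learning which file it is. This takes extra download, and the ratio of the download to the file size is called the communication price of privacy ($\cPoP$). In practice some nodes fail to answer, and the user discovers this only after sending the queries.

Tajeddine and El Rouayheb \cite{source} handle this with two layers of queries. Layer~1 retrieves the file if every node answers. If not, layer~2 obtains what is missing from the responsive nodes. For an $(n,k)$ MDS code and $i<n-k$ unresponsive nodes, the two layers together have $\cPoP=\frac{n-i}{n-i-k}$. As the number of files grows, this is optimal even for a user who knows the unresponsive nodes beforehand \cite{BU}. The scheme is therefore called \emph{universal}.

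The storage code in \cite{source} is imposed by the system, and many systems use codes that are not MDS. One would thus like the same guarantee for every linear code. A small example shows what goes wrong.

\begin{example}\label{ex:small}
Each of $m$ files has three blocks $y,a,b$. They are stored with a binary $(11,3)$ code of minimum distance $3$. Three nodes store $y$, $y+a$ and $y+b$, four nodes store $a$, and four store $b$.

Suppose the user wants file $f$ and knows that node $y+b$ is unresponsive. Let $\mathbf u\in GF(2)^m$ be uniform and let $\mathbf e_f$ be the $f$th unit vector. The user sends $\mathbf u$ to node $y+a$ and to one copy of $a$, and sends $\mathbf u+\mathbf e_f$ to node $y$ and to another copy of $a$. Each node returns the linear combination of its $m$ blocks given by the query. These four responses reveal the blocks $y$ and $a$ of file $f$. The block $b$ is retrieved from its four copies with a download of $4/3$ blocks \cite{TE16}. The total is $16/3$ blocks.

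Now consider any two-layer scheme whose costs stay bounded as $m\to\infty$. The following bounds hold up to $o(1)$ and are proved in Section~\ref{sec:cut}. Layer~1 must take $3$ blocks from the eight copies of $a$ and $b$, so by symmetry we may assume that it takes at least $3/2$ from the copies of $b$. If node $y+b$ turns out to be unresponsive, the user also needs $2$ blocks from the copies of $a$ and one block from each of $y$ and $y+a$. The total is at least $11/2>16/3$, so this code has no universal scheme.
\end{example}

The loss shown in Example~\ref{ex:small} is only a factor of $33/32$. No code forces a loss larger than $2$, since the user can discard layer~1 and start again. One might expect that a well-designed scheme always saves some fixed part of layer~1, at least when only one node is missing. We show that this is false.

\noindent{\em Related work:}
Universal schemes have been extended to replicated data with any $t$ nodes colluding \cite{staircase}, and to secure coded storage with collusion and a changing set of stragglers \cite{ZT}. These are constructions for particular storage codes. They add responses to those of the failure-free case, so they can be run in two layers. Robust PIR for a prescribed number of unresponsive nodes is studied in \cite{SJ,TGKFH,SZ}, on replicated or MDS coded data. PIR on arbitrary linear codes, with all nodes responsive, is studied in \cite{KLRG,LKRG}. In particular, \cite{LKRG} improves rates by loading the nodes unequally, which is the effect behind Example~\ref{ex:small}. Arbitrary collusion patterns are treated in \cite{patterns,YLK}. We know of no earlier result showing that universality itself forces extra download. Our main tool is the bound of \cite{DKSS} on Kakeya sets, which sharpens Dvir's theorem \cite{dvir}. Green and Ruzsa \cite{GR} derived an entropy inequality from the finite field Kakeya bound, and we adapt their method to obtain a different error term.

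\noindent{\em Contributions:}
We define the price of universality of a code as the smallest factor that a two-layer scheme can lose against a user who knows the unresponsive nodes. We show that its supremum over linear codes is exactly $2$, for non-colluding nodes and any number $\nu\ge1$ of tolerated unresponsive nodes. The lower bound covers nonlinear schemes and all file sizes. It needs a large field and many files, and it assumes, as in \cite{source}, that queries do not depend on the content of earlier responses. We also obtain the factor $2$ for replication, an MDS code, under a suitable collusion pattern. Hence the universality theorem of \cite{source} extends neither to all linear codes nor to all collusion patterns. In both settings, restarting is optimal in the worst case.

\section{System Model and Main Result}

\noindent{\em DSS:}
There are $n$ nodes and $m$ independent, uniformly distributed files $X_1,\dots,X_m$. A file consists of $k$ blocks in $GF(q)^L$, where the scheme may choose $L$. The storage code is a given linear $(n,k)$ code over $GF(q)$. Node $v$ has an encoding vector in $GF(q)^k$ and stores $W_v=(W_v^1,\dots,W_v^m)$, where $W_v^i$ is the corresponding linear combination of the blocks of $X_i$. Entropies are to base $q$, and $X_{<f}=(X_1,\dots,X_{f-1})$.

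\noindent{\em PIR:}
A set $F$ of at most $\nu$ nodes is unresponsive. It is fixed before the scheme starts and is unknown to the user. The user wants $X_f$ and has private randomness $Q$, independent of the files. A \emph{two-layer $\nu$-robust scheme} works as follows.
\begin{itemize}
\item In layer~1, the user sends queries determined by $(f,Q)$, receives the responses of the nodes outside $F$, and learns $F$. If $F=\varnothing$, the user must now decode $X_f$.
\item If $F\neq\varnothing$, the user sends layer~2 queries determined by $(f,Q,F)$, and must decode $X_f$ from the responses of both layers.
\end{itemize}
Decoding is without error. The requirement that layer~1 suffice when $F=\varnothing$ is met by the scheme in \cite{source}. Without it, an empty first layer would reveal $F$ for free.

Let $Q_v$ and $A_v$ be the queries and responses of node $v$ over both layers. A response is any function of the node's queries and data, with length determined by the queries. \emph{Privacy} means that for every $F$ and $v$, the distribution of $Q_v$ does not depend on $f$. Under a \emph{collusion pattern}, which is a family of sets of nodes, the same is required of the joint queries of each set in the family.

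Let $D_F(P)$ be the expected download from a set $P$ of nodes when $F$ is unresponsive, measured in blocks of $L$ symbols. By privacy it does not depend on $f$. Let $D_F$ be the total download and $\cPoP(F)=D_F/k$. Let $D^*_F$ be the infimum of the download over all one-layer PIR schemes that use only the nodes outside $F$, and let $\cPoP^*(F)=D_F^*/k$.

\begin{definition}[Price of universality]
For a given code, $\nu$ and $m$, the price of universality is
\begin{equation*}
\rho=\inf\ \max_{|F|\le\nu}\ \frac{\cPoP(F)}{\cPoP^*(F)},
\end{equation*}
where the infimum is over two-layer $\nu$-robust schemes.
\end{definition}

In these terms, \cite{source} and \cite{BU} show that $\rho\to1$ as $m\to\infty$ for non-colluding nodes and any MDS code of minimum distance at least $\nu+2$. The next two theorems show what happens when either the MDS assumption or the non-collusion assumption is removed.

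\begin{theorem}\label{th:main}
Let $\nu\ge1$ and suppose that the nodes do not collude.
\begin{enumerate}
\item[(i)] Every linear code of minimum distance greater than $\nu$ has $\rho\le2$, for every $m$.
\item[(ii)] For every $\varepsilon\in(0,1)$ there are a prime power $q$, a linear code over $GF(q)$ of minimum distance at least $\nu+2$, and an integer $m_0$ with the following property. If $m\ge m_0$, then for every two-layer $\nu$-robust scheme there is a node $v$ such that
\begin{align}
\cPoP(\{v\})&\ge(1-\varepsilon)\big(\cPoP(\varnothing)+\cPoP^*(\{v\})\big),\label{eq:waste}\\
\cPoP(\varnothing)&\ge(1-\varepsilon)\,\cPoP^*(\{v\}).\label{eq:first}
\end{align}
In particular, $\rho\ge(1-\varepsilon)(2-\varepsilon)$.
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:waste} says that almost all of layer~1 is wasted, however much redundancy the user puts into it. Inequality \eqref{eq:first} says that layer~1 costs nearly as much as a full retrieval from the responsive nodes.

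\begin{theorem}\label{th:coll}
Let $\nu\ge1$ and let the data be replicated ($k=1$) over any finite field. Every collusion pattern on $n>\nu$ nodes has $\rho\le2$. For every $\varepsilon\in(0,1)$ there are $n$, $m_0$ and a collusion pattern, in which each colluding set omits at least $\nu+2$ nodes, such that for $m\ge m_0$ every two-layer $\nu$-robust scheme satisfies \eqref{eq:waste} and \eqref{eq:first} for some node $v$.
\end{theorem}

\section{Code and Scheme Description}\label{sec:construction}

\subsection{The Storage Code}

Fix an integer $r\ge6/\varepsilon$ and set
\begin{equation*}
\delta=1/r,\quad R=r(\nu+1),\quad p=rR,\quad \Lambda=(r+1)p+2R+r.
\end{equation*}
Choose a prime power $q\ge\max\{2^r,\,r(\Lambda+1)\}$ and put $B=pq$.

A file has two kinds of blocks. There are $R$ \emph{groups}, and group $g\in\{1,\dots,R\}$ has $q+1$ blocks $a_{g,0},\dots,a_{g,q}$. There are $r+1$ \emph{batches}, and batch $j\in\{0,\dots,r\}$ has $p$ blocks $y_{j,1},\dots,y_{j,p}$. Let $\Gamma_0=\{1,\dots,R\}$, and partition it into sets $\Gamma_1,\dots,\Gamma_r$ of size $\nu+1$.

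Choose one nonzero vector $(\xi_c,\eta_c)$, $c=0,\dots,q$, on each of the $q+1$ lines through the origin of $GF(q)^2$. Each group has two sums,
\begin{equation}\label{eq:sums}
S_g=\sum_{c=0}^q\xi_c\,a_{g,c},\qquad T_g=\sum_{c=0}^q\eta_c\,a_{g,c}.
\end{equation}
Let $(\gamma_{g,i})$ be an $R\times p$ Cauchy matrix over $GF(q)$. It exists since $q\ge R+p$, and all its square submatrices are invertible.

Table~\ref{tab:code} lists the nodes. Exactly $\Lambda$ of them are not replica nodes. Each group appears in exactly two parity nodes, once through $S_g$ and once through $T_g$. We write $P_j$ for the set of all replica nodes of the groups in $\Gamma_j$. We also write $F_0=\varnothing$, and $F_j=\{v_j\}$ for $j\ge1$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Nodes & Stored combination & Range\\\hline\hline
$\nu+2$ replicas & $a_{g,c}$ & all $g,c$\\\hline
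Systematic & $y_{j,i}$ & all $j,i$\\\hline
Parity $z_{0,g}$ & $\sum_i\gamma_{g,i}\,y_{0,i}+S_g$ & $g\in\Gamma_0$\\\hline
Parity $z_{j,g}$ & $\sum_i\gamma_{g,i}\,y_{j,i}+T_g$ & $j\ge1$, $g\in\Gamma_j$\\\hline
Shortcut $v_j$ & $\sum_i y_{j,i}$ & $j\ge1$\\\hline
\end{tabular}
\vspace{0.5em}
\caption{The storage code of Theorem~\ref{th:main}.}
\label{tab:code}
\end{table}

The minimum distance is at least $\nu+2$. Indeed, a codeword with some $a_{g,c}\ne0$ is nonzero on $\nu+2$ replicas. If all $a_{g,c}$ vanish and batch $j$ is nonzero, then the systematic and parity nodes of that batch carry a nonzero word of an MDS code with $|\Gamma_j|\ge\nu+1$ parities.

The idea of the construction is as follows. Retrieving a batch through its shortcut is cheap. Retrieving it through its parity nodes requires a download of about $B$ from the groups. Batch~$0$ has no shortcut, so layer~1 must spend about $B$ on groups of its choice. If $v_j$ is unresponsive, then about $B$ must be spent on the groups in $\Gamma_j$. A user who knows $j$ pays only once, because one group can serve both batches.

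\subsection{A Scheme for a Known Unresponsive Node}\label{sec:scheme}

Suppose that $v_j$ is known to be unresponsive, and fix $g\in\Gamma_j$. As in \cite{TE16}, a subquery is a vector in $GF(q)^m$, and the response is the corresponding combination of the node's $m$ blocks. All random vectors below are uniform and independent.
\begin{itemize}
\item For each block of each group, draw a vector $\mathbf u$. Send $\mathbf u$ to one replica and $\mathbf u+\mathbf e_f$ to another.
\item For $i=1,\dots,p$, draw $\mathbf u_i$. Send $\mathbf u_i+\mathbf e_f$ to the systematic nodes $y_{0,i},\dots,y_{r,i}$. Send $\mathbf u_i$ to every other responsive non-replica node, and to one replica of each block of group $g$.
\end{itemize}

\subsection{Example with Colluding Nodes}

On replicated data, a collusion pattern can play the role of the code. This gives the construction for Theorem~\ref{th:coll}.

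\begin{example}\label{ex:coll}
Keep $r,\delta,R$ and the sets $\Gamma_j$, and now put $B=r^2$. The nodes are $v_1,\dots,v_r$ and $R$ groups of $B$ nodes each. Every node stores all the files. Let $P_j$ be the union of the groups in $\Gamma_j$, and define $F_j$ as before. A \emph{$0$-cut} consists of one node from each group. For $j\ge1$, a \emph{$j$-cut} consists of $v_j$ and one node from each group in $\Gamma_j$. The colluding sets are the complements of the cuts. Every cut has at least $\nu+2$ nodes, and every node belongs to some colluding set.
\end{example}

\section{Proof of Theorems~\ref{th:main} and~\ref{th:coll}}\label{sec:proof}

We use two properties. The first holds for every scheme. It is a variant of the standard converse argument for coded PIR \cite{BU,LKRG}.

\begin{property}\label{prop:cut}
Fix a scheme and a set $F$. Let $U$ be a subspace of $GF(q)^k$, and let $G$ consist of the values, on all $m$ files, of the combinations of blocks given by $U$. Let $J$ and $P$ be disjoint sets of responsive nodes. Suppose that the encoding vectors of $J$ are linearly independent modulo $U$, and that those of all responsive nodes outside $J\cup P$ lie in $U$. Then for some requested index $f$,
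\begin{equation}\label{eq:info}
I(W_J;A_P\mid G,X_{<f},Q)\ge\big(|J|-D_F/m\big)L.
\end{equation}
In particular,
\begin{equation}\label{eq:cut}
D_F(P)\ge|J|-D_F/m.
\end{equation}
\end{property}

The second property concerns the sums \eqref{eq:sums}. It says that knowing one sum hardly reduces the cost of learning about the other. Throughout, $\kappa=1/\log_2q$.

\begin{property}\label{prop:leak}
Let $a_0,\dots,a_q$ be independent and uniform in $GF(q)^N$, and let $S=\sum_c\xi_ca_c$ and $T=\sum_c\eta_ca_c$. Let $M_c$ be any function of $a_c$, and let $M=(M_0,\dots,M_q)$. Then
\begin{equation*}
\sum_{c=0}^qH(M_c)\ge(1-\kappa)\,q\,I(S;M\mid T).
\end{equation*}
The same holds with $S$ and $T$ exchanged.
\end{property}

Revealing all but two of the blocks gives the easy bound $I(S;M\mid T)\le H(M_c)+H(M_{c'})$. This yields only the coefficient $(q+1)/2$, and so loses the factor $2$ that we want to prove. The Kakeya theorem recovers it.

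\subsection{Proof of Property~\ref{prop:cut} and of Example~\ref{ex:small}}\label{sec:cut}

For $v\in J$ and $0\le i\le m$, let
\begin{equation*}
h_v(i)=H(A_v\mid W_v^1,\dots,W_v^i,Q_v).
\end{equation*}
The query $Q_v$ is independent of the files and its distribution does not depend on the requested index. Hence $h_v(i)$ does not depend on that index either. The differences $h_v(f-1)-h_v(f)$, for $f=1,\dots,m$, sum to at most $h_v(0)\le D_F(\{v\})L$. So there is an $f$ with
\begin{equation}\label{eq:goodf}
\sum_{v\in J}\big(h_v(f-1)-h_v(f)\big)\le D_FL/m.
\end{equation}

Let the user request this $f$. Put $C=(G,X_{<f},Q)$ and $Z=(W_v^f)_{v\in J}$. Given $C$, the blocks $W_v^i$ with $v\in J$ are fixed for $i<f$, and are independent and uniform for $i\ge f$. Therefore $H(Z\mid C)=|J|L$ and
\begin{equation*}
H(A_J\mid C)=\sum_{v\in J}h_v(f-1),\quad H(A_J\mid C,Z)=\sum_{v\in J}h_v(f).
\end{equation*}
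By \eqref{eq:goodf}, $I(Z;A_J\mid C)\le D_FL/m$.

The responses of nodes outside $J\cup P$ are functions of $C$. Since the user decodes $X_f$, the triple $(A_J,A_P,C)$ determines $Z$. Moreover, $Z$ and $A_J$ are functions of $(W_J,C)$. Thus
\begin{align*}
|J|L&=I(Z;A_J\mid C)+I(Z;A_P\mid A_J,C)\\
&\le D_FL/m+I(W_J;A_P\mid C).
\end{align*}
This is \eqref{eq:info}. Inequality \eqref{eq:cut} follows from $H(A_P\mid Q)\le D_F(P)L$.

\noindent{\em Example~\ref{ex:small}:}
Each bound is an instance of \eqref{eq:cut}. For $F=\varnothing$, take $U=\{0\}$ and $J=\{y,y+a,y+b\}$, and let $P$ be the eight copies. For $F=\{y+b\}$, first take $U=\langle b\rangle$ and $J=\{y,y+a\}$, and let $P$ be the copies of $a$. Then take $U=\langle a,b\rangle$, and let $J$ and $P$ be $\{y\}$ and $\{y+a\}$ in either order.

\subsection{Proof of Property~\ref{prop:leak}}

A set $K\subseteq GF(q)^w$ is a \emph{Kakeya set} if for every $d\in GF(q)^w$ there is an $x$ with $x+\lambda d\in K$ for all $\lambda\in GF(q)$. By \cite[Theorem~1]{DKSS}, every Kakeya set satisfies
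\begin{equation}\label{eq:kakeya}
|K|\ge(q/2)^w.
\end{equation}
We first deduce a bound whose loss does not depend on the dimension of the ambient space.

\begin{lemma}\label{lem:sets}
Let $V$ be a finite vector space over $GF(q)$, let $E\subseteq V\times V$, and let $w\ge1$ be an integer. Suppose that the fiber $E_t=\{s:(s,t)\in E\}$ has size at least $q^{-w}|V|$ for a fraction $\beta>0$ of all $t\in V$. Suppose also that for every $\lambda\in GF(q)$, the set $\Pi_\lambda=\{s+\lambda t:(s,t)\in E\}$ has size at most $\sigma|V|$. Then
\begin{equation*}
\beta/\sigma\le6q\,(w\ln q+1)\,2^w.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Choose $s_0,t_0\in V$ and a linear map $\phi:GF(q)^w\to V$ uniformly and independently. Define
\begin{equation*}
K=\{x: s_0+\lambda t_0+\phi(x)\in\Pi_\lambda\text{ for some }\lambda\}.
\end{equation*}
Each point $s_0+\lambda t_0+\phi(x)$ is uniform, so $\mathbb E|K|\le\sigma q^{w+1}$.

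Fix a direction $d$ and let $t=t_0+\phi(d)$. If $s_0+\phi(x)\in E_t$ for some $x$, then for every $\lambda$,
\begin{equation*}
s_0+\lambda t_0+\phi(x+\lambda d)=s_0+\phi(x)+\lambda t\in\Pi_\lambda .
\end{equation*}
In that case $K$ contains a line in direction $d$.

The vector $t$ is uniform and independent of $(s_0,\phi)$. Condition on a value of $t$ with $|E_t|\ge q^{-w}|V|$. The $q^w$ points $s_0+\phi(x)$ are uniform and pairwise independent. The number of them that lie in $E_t$ therefore has mean $\mu\ge1$ and variance at most $\mu$. By Cauchy--Schwarz, it is positive with probability at least $\mu^2/(\mu^2+\mu)\ge1/2$. Hence $K$ contains a line in direction $d$ with probability at least $\beta/2$.

Take the union of $\ell=\lceil2(w\ln q+1)/\beta\rceil$ independent copies of $K$. It misses some direction with probability at most $q^we^{-\ell\beta/2}\le1/e<1/2$. Bounding its expected size from above and, by \eqref{eq:kakeya}, from below gives
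\begin{equation*}
\ell\sigma q^{w+1}\ge\tfrac12(q/2)^w.
\end{equation*}
The lemma follows since $\ell\le3(w\ln q+1)/\beta$.
\end{IEEEproof}

\begin{lemma}\label{lem:entropy}
Any jointly distributed $S,T\in GF(q)^N$ satisfy
\begin{equation}\label{eq:entropy}
H(T)-\frac1q\sum_{\lambda\in GF(q)}H(S+\lambda T)\le\kappa\big(N-H(S\mid T)\big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
By continuity we may assume that all probabilities are rational. Take independent copies $(S_\theta,T_\theta)$, $\theta\in GF(q)$, and replace $(S,T)$ by $\big((S_\theta+\theta T_\theta)_\theta,(T_\theta)_\theta\big)$. This multiplies both sides of \eqref{eq:entropy} by $q$ and makes $H(S+\lambda T)$ independent of $\lambda$. So we may assume that $H(S+\lambda T)=h$ for all $\lambda$.

Let $\ell\to\infty$ through common denominators of the probabilities. Let $V=GF(q)^{N\ell}$, and let $E\subseteq V\times V$ be the set of sequences of $\ell$ pairs whose empirical distribution is that of $(S,T)$. By the standard estimates for type classes, $|E|=q^{\ell H(S,T)+o(\ell)}$, and $E$ has $q^{\ell H(T)+o(\ell)}$ nonempty fibers. By symmetry these fibers have equal size, namely $q^{\ell H(S\mid T)+o(\ell)}$. Each $\Pi_\lambda$ lies in the type class of $S+\lambda T$, so $|\Pi_\lambda|\le q^{\ell h}$.

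Lemma~\ref{lem:sets} thus applies with
\begin{equation*}
\beta/\sigma=q^{\ell(H(T)-h)+o(\ell)},\quad w=\ell\big(N-H(S\mid T)\big)+o(\ell).
\end{equation*}
Take logarithms to base $q$, divide by $\ell$, and let $\ell\to\infty$.
\end{IEEEproof}

The use of types and of random copies to cover all directions follows \cite{GR}. After a change of variables, Theorem~1.3 there states that $H(T)\le(1+O(\kappa))\max_\lambda H(S+\lambda T)$ for prime $q$. That error term would grow with the number of files in our application. The random restriction to dimension $w$ in Lemma~\ref{lem:sets} makes the error proportional to $N-H(S\mid T)$ instead.

We now prove Property~\ref{prop:leak}. The pair $(S,T)$ is uniform, so
\begin{align*}
I(S;M\mid T)&=N-H(S\mid T,M)\\
&=N-H(S,T\mid M)+H(T\mid M),\\
I(T;M\mid S+\lambda T)&=N-H(S,T\mid M)+H(S+\lambda T\mid M).
\end{align*}
Apply Lemma~\ref{lem:entropy} to the distribution of $(S,T)$ given each value of $M$, and average. By the identities above, the result is
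\begin{equation}\label{eq:avg}
\sum_\lambda I(T;M\mid S+\lambda T)\ge(1-\kappa)\,q\,I(S;M\mid T).
\end{equation}

For each $\lambda$ there is exactly one $c$ with $\xi_c+\lambda\eta_c=0$. It has $\eta_c\ne0$, and distinct $\lambda$ give distinct $c$. Let $a'$ be the list of blocks other than $a_c$. Then $a'$ determines $S+\lambda T$ and is independent of $T$. Hence
\begin{align*}
I(T;M\mid S+\lambda T)&\le I(T;M_c,a')\\
&=I(T;M_c\mid a')\le H(M_c).
\end{align*}
Substituting in \eqref{eq:avg} proves the claim. The choice of the vectors $(\xi_c,\eta_c)$ is symmetric in the two coordinates, so the same proof applies with $S$ and $T$ exchanged.

\subsection{Analysis of the Scheme in Section~\ref{sec:scheme}}

\noindent{\em Decodability:}
Each group block of $X_f$ is the difference of two responses. In subquery $i$, the replicas of group $g$ give the user both $\mathbf u_i^TS_g$ and $\mathbf u_i^TT_g$, where each sum is listed over the $m$ files. Combine the responses of the systematic nodes of batch~$0$ with coefficients $\gamma_{g,1},\dots,\gamma_{g,p}$, add $\mathbf u_i^TS_g$, and subtract the response of $z_{0,g}$. What remains is the block $y_{0,i}$ of $X_f$ times $\gamma_{g,i}\ne0$. In the same way, $z_{j,g}$ and $\mathbf u_i^TT_g$ yield $y_{j,i}$. For every other batch $j'$, the shortcut $v_{j'}$ yields $y_{j',i}$.

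\noindent{\em Privacy:}
Each node receives a fixed number of independent uniform vectors, whatever $f$ is.

\noindent{\em Cost:}
The download is at most $p(q+1+\Lambda)+2R(q+1)$ blocks. Our parameters give $p(\Lambda+1)\le\delta B$ and $2R(q+1)\le3\delta B$. Therefore
\begin{equation}\label{eq:upper}
D^*_{F_j}\le(1+4\delta)B,\qquad j=1,\dots,r.
\end{equation}

\subsection{Download from the Groups}

We claim that every two-layer scheme on our code satisfies
\begin{equation}\label{eq:lower}
D_{F_j}(P_j)\ge(1-\delta)B-\frac Bm\,D_{F_j},\qquad j=0,\dots,r.
\end{equation}

Fix $j$ and let $F=F_j$. For $g\in\Gamma_j$, let $S'_g$ be the sum of group $g$ that appears in $z_{j,g}$, and let $T'_g$ be the other sum. Let $U$ be spanned by the blocks of all batches other than $j$, the blocks of all groups outside $\Gamma_j$, and the sums $T'_g$ for $g\in\Gamma_j$. Let $J$ consist of the systematic and parity nodes of batch $j$, and let $P=P_j$.

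These choices satisfy the hypotheses of Property~\ref{prop:cut}. The blocks $y_{j,i}$ and the sums $S'_g$, $g\in\Gamma_j$, are linearly independent modulo $U$, so the encoding vectors of $J$ are too. A parity node of another batch involves either a group outside $\Gamma_j$ or one of the sums $T'_g$, so its encoding vector lies in $U$. The same is clear for the remaining replica, systematic and responsive shortcut nodes, because batch $j$ has no responsive shortcut.

Take the index $f$ given by Property~\ref{prop:cut}, and condition on a value of $(X_{<f},Q)$. Regard each block, listed over the files $X_f,\dots,X_m$, as one vector in $GF(q)^N$ with $N=(m-f+1)L$. These vectors are independent and uniform. Let $M_{g,c}$ consist of all the responses, in both layers, of the replicas of $a_{g,c}$. The queries are now fixed, so $M_{g,c}$ is a function of $a_{g,c}$. Put $M_g=(M_{g,c})_c$.

Knowing $W_J$ is equivalent to knowing batch $j$ and $(S'_g)_{g\in\Gamma_j}$. Since the batches and groups are mutually independent,
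\begin{align*}
I(W_J;A_P\mid G)&=\sum_{g\in\Gamma_j}I(S'_g;M_g\mid T'_g)\\
&\le\frac1{(1-\kappa)q}\sum_{g\in\Gamma_j}\sum_{c=0}^qH(M_{g,c}),
\end{align*}
where the inequality is Property~\ref{prop:leak}. Averaged over $(X_{<f},Q)$, the double sum is at most $D_F(P_j)L$. By \eqref{eq:info} and $|J|\ge p$,
\begin{equation*}
D_F(P_j)\ge(1-\kappa)\,q\,(p-D_F/m).
\end{equation*}
This implies \eqref{eq:lower}, since $\kappa\le\delta$ and $q\le pq=B$.

\subsection{The Price of Universality}\label{sec:price}

\noindent{\em Lower bound:}
Let $m\ge m_0=rB$, so that $B/m\le\delta$. Inequality \eqref{eq:lower} with $j=0$ gives $(1+\delta)D_\varnothing\ge(1-\delta)B$. Hence
\begin{equation}\label{eq:d0}
D_\varnothing\ge(1-\delta)^2B.
\end{equation}

The $r$ sets $P_j\cup\{v_j\}$, $j\ge1$, are disjoint. Choose $j\ge1$ with $D_\varnothing(P_j\cup\{v_j\})\le\delta D_\varnothing$. This choice depends only on the scheme and not on the realized queries. Layer~1 is sent before $F$ is known, and it is the only layer when $F=\varnothing$. So when $F=F_j$, the nodes outside $P_j\cup\{v_j\}$ still send at least $(1-\delta)D_\varnothing$ blocks in expectation. Adding \eqref{eq:lower} gives
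\begin{equation*}
D_{F_j}\ge(1-\delta)D_\varnothing+(1-\delta)B-\delta D_{F_j},
\end{equation*}
and therefore
\begin{equation}\label{eq:dj}
D_{F_j}\ge(1-\delta)^2(D_\varnothing+B).
\end{equation}
By \eqref{eq:upper}, $B\ge(1-4\delta)D^*_{F_j}$. Also $(1-\delta)^2(1-4\delta)\ge1-6\delta\ge1-\varepsilon$. Dividing \eqref{eq:dj} and \eqref{eq:d0} by $k$ now gives \eqref{eq:waste} and \eqref{eq:first} with $v=v_j$. This proves Theorem~\ref{th:main}(ii).

\noindent{\em Upper bound:}
Consider any code of minimum distance greater than $\nu$. For $|F|\le\nu$, the nodes outside $F$ determine all the files, so $D_F^*$ is finite. Also $D^*_\varnothing\le D^*_F$, because a scheme may ignore nodes. Fix $\tau>0$, and for each $F$ choose a one-layer scheme with download at most $(1+\tau)D_F^*$. By repeating these finitely many schemes on several stripes, we may assume that they share the same $L$.

Run the scheme for $\varnothing$ as layer~1. If $F\neq\varnothing$, run the scheme for $F$ as layer~2, with fresh randomness. Each layer is private and the layers are independent given $f$, so the combination is private. Its download is at most $2(1+\tau)D_F^*$. Letting $\tau\to0$ proves Theorem~\ref{th:main}(i). The same argument works under any collusion pattern.

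\subsection{Colluding Nodes}

The lower bound in Section~\ref{sec:price} uses only \eqref{eq:upper}, \eqref{eq:lower} and the disjointness of the sets $P_j\cup\{v_j\}$. To prove Theorem~\ref{th:coll}, it remains to verify the two inequalities for Example~\ref{ex:coll}.

For \eqref{eq:upper}, take one group in $\Gamma_j$ together with all $v_{j'}$, $j'\ne j$. This set meets every cut, so no colluding set contains it. Send its members vectors that are uniform subject to having sum $\mathbf e_f$. Any proper subset of these vectors is uniform, so the scheme is private. The responses add up to $X_f$, and the download is $B+r-1\le(1+\delta)B$.

For \eqref{eq:lower}, let $F=F_j$ and fix a $j$-cut. The joint query of the responsive nodes outside the cut has a distribution that does not depend on $f$, so we may treat them as a single node. Apply \eqref{eq:cut} with $U=\{0\}$, with $J$ consisting of this single node, and with $P$ the responsive part of the cut. This gives $D_F(P)\ge1-D_F/m$. The set $P_j$ is a disjoint union of $B$ such sets $P$, and summing over them gives \eqref{eq:lower}. This completes the proof of Theorem~\ref{th:coll}.

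\begin{remark}[Shorter codes against linear schemes]
Our code has length exponential in $1/\varepsilon$. If the responses are $GF(q)$-linear, as in \cite{source}, then length $O(\nu^3/\varepsilon^5)$ suffices. Indeed, let $M$ be linear in Property~\ref{prop:leak}. The vectors $x$ for which $(M,T)$ determines $x^TS$ form a space $\mathcal B$ of dimension $I(S;M\mid T)$. There is a linear map $\psi:\mathcal B\to GF(q)^N$ such that $M$ determines $x^TS+\psi(x)^TT$. Then $(M,S+\lambda T)$ determines $(\psi(x)-\lambda x)^TT$, so
\begin{equation*}
I(T;M\mid S+\lambda T)\ge\dim\mathcal B-\dim\ker(\psi-\lambda).
\end{equation*}
These kernels are eigenspaces for distinct eigenvalues, so their dimensions sum to at most $\dim\mathcal B$. Thus \eqref{eq:avg} holds with $1/q$ in place of $\kappa$, and the condition $q\ge2^r$ can be dropped.
\end{remark}

\begin{remark}[Sharpness of Property~\ref{prop:leak}]
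For general responses, the factor $1-\kappa$ is essentially optimal. This follows from the trace method of \cite{GW}. Let $q$ be even and $N=1$, and let $\mathrm{Tr}$ be the trace to $GF(2)$. Let $M_c$ list $\mathrm{Tr}\big((x\xi_c+x^2\eta_c)a_c\big)$ for all $x\in GF(q)$. Summing over $c$ gives $\mathrm{Tr}(xS+x^2T)$, so $I(S;M\mid T)=1$. When $\xi_c\eta_c\ne0$, the additive map $x\mapsto x\xi_c+x^2\eta_c$ has a kernel of size two, so $H(M_c)=1-\kappa$. Hence $\sum_cH(M_c)=(1-\kappa)(q-1)+2$.
\end{remark}

\section{Conclusion}

On MDS coded data without collusion, a two-layer scheme can reuse all of its first layer. We showed that on general linear codes, and under general collusion patterns, a single unresponsive node can make almost all of that layer useless. The worst-case price of universality is $2$ in both settings, and restarting attains it. Our lower bound for codes uses a field that grows as $\varepsilon\to0$, and the worst case over a fixed field remains open. For binary codes and $\nu=1$, Example~\ref{ex:small} shows that it is at least $33/32$. We also leave open whether a second layer that depends on the content of the first responses can do better, and what the price is when nodes keep failing over several layers.

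\end{document}
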